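# Mutual Information and Consistency Uniformly in Both Numbers of Neighbors for the Local Linear Conditional Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local linear nearest neighbor estimator of a conditional density uses $k$ neighbors of a functional covariate and $l$ neighbors of the response. Under Hölder conditions it is known to converge uniformly in $(k,l)$. We ask what this uniformity requires when no smoothness is assumed. Suppose that the small ball probabilities vary regularly, with a finite positive index, at almost every curve, and that $k,l=o(n)$ and $kl\gg n\log n$. Then finite mutual information between covariate and response gives almost complete convergence, uniformly in $(k,l)$, at almost every point. If $k$ and $l$ vary freely in ranges whose endpoint ratios tend to infinity, the condition is exact: the marginals and any distribution of the density ratio with infinite information can be prescribed, and the maximal error made unbounded almost everywhere. We also characterize the grids of pairs $(k,l)$ that need no condition. Finally, the cross-validated estimator converges in probability for every conditional density. For a one-dimensional design and an explicit nonrectangular grid, it can nevertheless be almost surely unbounded when the information is infinite.

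## 1. Introduction

Nonparametric methods for functional data often smooth over the nearest neighbors of a curve, with the number of neighbors chosen from the data. Results that hold uniformly in the number of neighbors (UNN) cover all such choices at once. Almanjahie, Kaid, Laksaci and Rachdi [1] proved a result of this kind for a local linear estimator of a Hölder conditional density $f(y|x)$.

Their estimator has two numbers of neighbors, $k$ and $l$, which vary independently. Moreover, the $l$ neighbors of $y$ are counted among all the responses, whatever their covariates. The smoothing window therefore has mass about $kl/n^2$ under the product of the marginals, while its shape is free. This leads to our question: without smoothness, how much dependence between covariate and response does uniformity in both numbers tolerate?

### 1.1. Related Works

The local linear fit comes from [2,3], and UNN theory for functional data was developed in [4]. These works, like [1], assume smooth targets. Without smoothness, nearest neighbor consistency in metric spaces is tied to the differentiation of measures; see [5] and, for recent work on regression, [6]. Those problems have a single smoothing parameter.

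The analytic background for two parameters is classical. For planar Lebesgue measure, rectangles differentiate functions in $L\log L$ [7] and no larger Orlicz class [8]. Stokolos [9] showed that a translation invariant family of rectangles behaves either like the squares or like all rectangles, according to the number of incomparable shapes it contains. Cairoli [10] treated two-parameter martingales. We borrow the iteration of maximal operators from [7], and the use of incomparable shapes with oscillations at separated scales from [8,9].

The closest statistical work is that of Devroye and Krzyżak [11]. They used strong differentiation to study product density estimators in $\mathbb R^d$ and showed that locally adapted bandwidths can destroy consistency. The idea that high peaks can mislead least squares cross-validation goes back at least to [12].

### 1.2. Contribution

Under the design assumption of [1], imposed at almost every curve, Theorem 1 replaces smoothness by finite mutual information and gives convergence almost everywhere. Theorem 2 is the converse. It goes beyond the Lebesgue counterexamples in that the metric space, both marginals, the grid and the whole distribution of the density ratio are prescribed, and the local linear weights are signed. Theorems 3 and 4 concern selection rules. The latter shows that divergence can be produced by cross-validation itself.

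### 1.3. Organization

Section 2 gives the estimator and the assumptions. Section 3 contains the main results, Section 4 treats their consequences for selection rules, and Section 5 concludes. The lemmas are proved in Section 6.

## 2. Methodology: Notation and Background

### 2.1. The Model and the Estimator

Let $(X_i,Y_i)$ be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable metric space with closed balls $B(x,r)$. Let $f(y|x)$ be a jointly measurable conditional density. Denote the laws of $X$ and $Y$ by $\mu$ and $\nu$, and the density of $\nu$ by $g$. The law of $(X,Y)$ has density
$$c(x,y)=f(y|x)/g(y)$$
with respect to $Q=\mu\otimes\nu$. "Almost every $z=(x,y)$" always refers to $Q$.

A *spectrum* is a probability law on $[0,\infty)$ with mean one. The spectrum of $(X,Y)$ is the law $\Lambda$ of $c$ under $Q$. It determines the mutual information
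$$I(\Lambda)=\int t\log t\,\Lambda(dt)=E\log c(X,Y).$$

Let $h_k$ be the $k$th smallest of the $d(x,X_i)$, and $b_l$ the $l$th smallest of the $|y-Y_i|$. Put $u_i=d(x,X_i)/h_k$ and $S_j=k^{-1}\sum_i u_i^jK(u_i)$. The estimator of [1], where $H=K$, can be written as
$$\tilde f_{k,l}(y|x)=\frac1{kb_l}\sum_{i=1}^nK^*(u_i)H\Big(\frac{y-Y_i}{b_l}\Big),\qquad K^*(u)=\frac{(S_2-S_1u)K(u)}{S_0S_2-S_1^2}.\tag{1}$$
We set it to zero when a denominator vanishes.

For nonempty deterministic grids $\mathcal M_n\subset\{1,\dots,n-1\}^2$, defined for large $n$, let
$$\mathcal E_n(z)=\max_{(k,l)\in\mathcal M_n}|\tilde f_{k,l}(y|x)-f(y|x)|.$$
The estimator is *strongly UNN consistent* if $\mathcal E_n(z)\to0$ almost completely for almost every $z$, that is, $\sum_nP(\mathcal E_n(z)>\varepsilon)<\infty$ for all $\varepsilon>0$. It is *weakly UNN consistent* if $\mathcal E_n(X,Y)\to0$ in probability, where $(X,Y)$ is a new observation. The first property implies the second.

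### 2.2. General Assumptions

**Assumption 1 (Regressor).** For $\mu$-almost every $x$, the function $\zeta_x(r)=\mu(B(x,r))$ is positive for $r>0$, and there is $\gamma=\gamma(x)\in(0,\infty)$ with $\zeta_x(sr)/\zeta_x(r)\to s^\gamma$ as $r\to0$, for all $s>0$.

This is the design assumption of [1] at almost every curve. The limit postulated there is monotone and multiplicative, and the positivity conditions exclude $\gamma=0$ and $\gamma=\infty$. Like that assumption, ours excludes infinite-dimensional Gaussian designs.

**Assumption 2 (Kernels).** $K$ and $H$ are nonnegative, have bounded variation, and vanish outside $[0,1]$ and $[-1,1]$ respectively. Also $\int K>0$ and $\int H=1$.

**Assumption 3 (Numbers of neighbors).** Uniformly over $(k,l)\in\mathcal M_n$, we have $\max(k,l)/n\to0$ and $kl/(n\log n)\to\infty$.

The *width* $w(\mathcal S)$ of a set $\mathcal S\subset(0,1)^2$ is the supremum of the lengths of sequences $(p_j,q_j)\in\mathcal S$ with $p_{j+1}\ge2p_j$ and $q_{j+1}\le q_j/2$. Put
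$$w_n=w(\mathcal M_n/n),\qquad w_\infty=w\Big(\bigcup_n\mathcal M_n/n\Big).$$
For the rectangular grids $[k_1,k_2]\times[l_1,l_2]$ of [1],
$$w_n=1+\lfloor\log_2\min(k_2/k_1,\,l_2/l_1)\rfloor.$$

## 3. Main Results and Proofs

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $I(\Lambda)<\infty$ or $w_\infty<\infty$, the estimator is strongly UNN consistent.*

*(b) If $\sup_nw_n<\infty$, it is weakly UNN consistent.*

**Theorem 2.** *Fix $\mu$, kernels and grids satisfying Assumptions 1–3, any density $g$, and any spectrum $\Lambda$ with $I(\Lambda)=\infty$.*

*(a) If $w_\infty=\infty$, there is a joint law with these marginals and this spectrum such that, for almost every $(x,y)$,*
$$\limsup_{n\to\infty}\ \max_{(k,l)\in\mathcal M_n}\tilde f_{k,l}(y|x)=\infty\quad\text{almost surely.}$$

*(b) If $\sup_nw_n=\infty$, the law can be chosen so that this upper limit is a limit along one deterministic subsequence, the same for almost every $(x,y)$.*

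Together these give a characterization.

**Corollary 1.** *Under Assumptions 1–3, fix the marginals and a spectrum $\Lambda$. Strong UNN consistency holds for all joint laws with these data if and only if $I(\Lambda)<\infty$ or $w_\infty<\infty$. Weak UNN consistency holds for all of them if and only if $I(\Lambda)<\infty$ or $\sup_nw_n<\infty$.*

The proofs need some notation. Call $z=(x,y)$ *regular* if Assumption 1 holds at $x$ and $y$ is a Lebesgue point of $g$ with $g(y)>0$. Almost every point is regular. Put
$$r_p(x)=\min\{r:\zeta_x(r)\ge p\},\qquad U_p(x)=B(x,2r_p(x)).$$
Since $\zeta_x(sr_p)<p\le\zeta_x(r_p)$ for $s<1$, at a regular point we have
$$\zeta_x(sr_p(x))/p\to s^\gamma\quad(p\to0),\quad\text{uniformly for bounded }s.\tag{2}$$
The measure $\mu$ has no atoms. The space $(\mathbb R,\nu)$ satisfies Assumption 1 with $\gamma=1$. We define $r_q(y)$ and $U_q(y)$ in the same way, so that $r_q(y)\sim q/(2g(y))$.

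For $\phi\in L^1(Q)$, set
$$A_{p,q}\phi(z)=\frac1{pq}\int_{U_p(x)\times U_q(y)}|\phi|\,dQ,\qquad\operatorname{osc}_{p,q}\phi(z)=A_{p,q}\big(\phi-\phi(z)\big)(z),$$
$$\|\phi\|_{p,q,z}=\frac1{pq}\sup_{r,J}\Big|\int_{B(x,r)\times J}\phi\,dQ\Big|.$$
The supremum is over $r\le2r_p(x)$ and intervals $J\subset U_q(y)$. This seminorm is at most $A_{p,q}\phi(z)$. We say that countable sets $\mathcal S_n\subset(0,1)^2$ *shrink* if $\sup_{\mathcal S_n}\max(p,q)\to0$.

**Proof of Theorem 1.** Apply Lemma 1 below with $a=c(z)$. For large $n$, with probability at least $1-n^{-2}$,
$$\mathcal E_n(z)\le C(z)\max_{(p,q)\in\mathcal M_n/n}\operatorname{osc}_{p,q}c(z)+\varepsilon_n(z)(1+c(z)).$$
Part (a) follows from Lemma 2(a). Part (b) follows from Lemma 2(b) and Fubini's theorem, because the law of $(X,Y)$ is absolutely continuous with respect to $Q$. □

**Proof of Theorem 2.** For (a), take $\mathcal S_n=\bigcup_{m\ge n}\mathcal M_m/m$. These sets have infinite width, since each grid is finite. For (b), take $\mathcal S_n=\mathcal M_n/n$. Let $c$ be given by Lemma 3 and put $f=cg$.

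At the pairs supplied by Lemma 3, Lemma 1 bounds the estimator below by $a_s(g(y)-o(1))-O(1)$, which tends to infinity. The events in Lemma 1 hold for all large $n$ almost surely, by the Borel–Cantelli lemma. □

**Lemma 1.** *Let Assumptions 1–3 hold and let $z$ be regular. There are $C(z)<\infty$ and $\varepsilon_n(z)\to0$ such that, for large $n$ and with probability at least $1-n^{-2}$,*
$$|\tilde f_{k,l}(y|x)-ag(y)|\le C(z)\|c-a\|_{k/n,l/n,z}+\varepsilon_n(z)(1+a)$$
*simultaneously for all $(k,l)\in\mathcal M_n$ and all $a\ge0$.*

**Lemma 2.** *Let Assumption 1 hold, let $\phi\in L^1(Q)$, and let $\mathcal S_n$ shrink.*

*(a) If $\int|\phi|\log^+|\phi|\,dQ<\infty$ or $w(\bigcup_n\mathcal S_n)<\infty$, then $\sup_{\mathcal S_n}\operatorname{osc}_{p,q}\phi\to0$ almost everywhere.*

*(b) If $\sup_nw(\mathcal S_n)<\infty$, the same convergence holds in $Q$-measure.*

*(c) For $t>0$, $Q\{z:\operatorname{osc}_{p(z),q(z)}\phi(z)>t\}\to0$, uniformly over measurable maps $(p,q)$ into $\mathcal S_n$ for which $p$ depends only on $x$ or $q$ depends only on $y$.*

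**Lemma 3.** *Let Assumption 1 hold, let $\mathcal S_n$ shrink with $\limsup_nw(\mathcal S_n)=\infty$, and let $I(\Lambda)=\infty$. There are indices $n_1<n_2<\cdots$ and a function $c$ with law $\Lambda$ under $Q$ and $\int c\,d\mu=\int c\,d\nu=1$, with the following property. For almost every $z$ there exist $(p_s,q_s)\in\mathcal S_{n_s}$ and $a_s\to\infty$ such that*
$$\limsup_s\|c-a_s\|_{p_s,q_s,z}<\infty.$$

## 4. Discussion of the Main Results and Their Use

- **Information vs. entropy.** Theorem 1(a) is local. If $E[\log^+c(X,Y);(X,Y)\in O]<\infty$ for an open set $O$, apply Lemma 2 to $c1_O$ to obtain convergence almost everywhere in $O$. Now $\log^+c\le\log^+f+\log^+(1/g)$, and $g\log^+(1/g)$ is bounded. So the local condition covers every $f$ for which $f\log^+f$ is locally integrable with respect to $\mu(dx)\,dy$. It is strictly weaker, as independent variables with an irregular $g$ show.

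- **Wide vs. narrow ranges.** Let $n^{a_1}\le k\le n^{a_2}$ and $n^{b_1}\le l\le2n^{b_2}$, where $a_1<a_2<1$, $b_1\le b_2<1$ and $a_1+b_1>1$. If $b_1<b_2$, then $w_n\to\infty$, and finite information is the exact condition in both parts of Corollary 1. If $b_1=b_2$, then $w_n$ is bounded but $w_\infty=\infty$. Weak consistency then holds for every density, and strong consistency does not. If instead $k\asymp n^{a_1}$ and $l\asymp n^{b_1}$, both hold for every density.

- **Separate vs. joint local selection.** A selection rule can fail in probability only if $k$ depends on $y$ and $l$ depends on $x$.

**Theorem 3.** *Under Assumptions 1–3, let $(\hat k,\hat l)\in\mathcal M_n$ be a measurable function of the sample and of $(x,y)$. Suppose that $\hat k$ does not depend on $y$, or that $\hat l$ does not depend on $x$. Then $\tilde f_{\hat k,\hat l}(Y|X)\to f(Y|X)$ in probability for every conditional density.*

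**Proof.** Lemma 1 with $a=c(z)$ applies to $(\hat k,\hat l)$, because it holds simultaneously over the grid. Conditionally on the sample, Lemma 2(c) controls the oscillation term, with a bound that does not depend on the sample. □

- **Weak vs. almost sure convergence of cross-validation.** The rule of [1], with unit weight functions, minimizes
$$CV(k,l)=\frac1n\sum_i\int\tilde f^{(-i)}_{k,l}(y|X_i)^2dy-\frac2n\sum_i\tilde f^{(-i)}_{k,l}(Y_i|X_i),$$
where $\tilde f^{(-i)}$ is computed without observation $i$. By Theorem 3, the resulting estimator always converges in probability. By Theorem 1, it converges almost completely at almost every point when the information is finite. That condition cannot be dropped.

**Theorem 4.** *Let $X$ be uniform on the circle $\mathbb R/\mathbb Z$ with the arc distance, let Assumption 2 hold, and let*
$$\mathcal M_n=\{(k,l):\ k,l\le n/\log n,\ \ kl\ge n\log^2n\}.$$
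*For every $\varepsilon>0$ and every spectrum with $I(\Lambda)=\infty$, there is a conditional density such that:*

*(i) $P(0\le Y\le1)>1-\varepsilon$, the ratio $c$ has law $\Lambda$ under $Q(\cdot\mid 0\le y\le1)$, and $c$ is bounded elsewhere;*

*(ii) for almost every $(x,y)$ with $y\in[0,1]$, any minimizer $(\hat k,\hat l)$ of $CV$ over $\mathcal M_n$ gives $\limsup_n\tilde f_{\hat k,\hat l}(y|x)=\infty$ almost surely.*

Unlike the failure in [12], this is not caused by undersmoothing, which the grid forbids. Rare, high peaks force the selected window to keep changing its shape.

**Proof.** Let the integer $D$ and the number $R\ge4$ be as in Lemma 4 below. For $2^i\le j<2^{i+1}$, put
$$n_j=2^{2^j},\qquad s_j=2^{\,j-2^{i+2}},\qquad\tau_j=\frac{R^2\log^2n_j}{n_js_j}.$$
Then $8^{-j}\le s_j<2^{-j}$ and $R^2\log^2n_j\le n_j\tau_j\le R^232^j$. Keep only $j\ge j_0\ge1$, where $\bar\tau=\sum_{j\ge j_0}\tau_j<\min(\varepsilon,1/4)$.

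Within each late dyadic block of indices, $s_j$ doubles and $\tau_j$ at least halves at every step. Hence every tail of the sequence $(s_j,2\tau_j/(1-\bar\tau))$ has infinite width. Apply Lemma 3 to these tails, with the uniform law on $[0,1]$ as second marginal, and call the resulting function $c_*$. Set $f=(1-\bar\tau)c_*$ for $y\in[0,1]$.

Next let $\Delta_j=[3j,3j+\delta_j]$ and $g_j=\tau_j/\delta_j$. Divide $\Delta_j$ into $D$ equal subintervals. Divide the circle into periods of length $s_j$, and each period into $D$ equal arcs. For $y\in\Delta_j$, put $f(y|x)=Dg_j$ if the arc of $x$ and the subinterval of $y$ have the same rank. Put $f=0$ everywhere else. Then $g=g_j$ and $c\in\{0,D\}$ on $\Delta_j$, so (i) holds.

By Lemma 4, at $n=n_j$ we eventually have $\hat k/n\le s_j$ and $\hat l/n\le2\tau_j$. The grid also gives $\hat k\hat l/n^2\ge s_j\tau_j/R^2$. Therefore, for every $a$,
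$$\|c-a\|_{\hat k/n,\hat l/n,z}\le2R^2\|c-a\|_{s_j,2\tau_j,z}.$$
For $0<y<1$ and large $j$, the last seminorm equals that of $c_*-a$ at $(s_j,2\tau_j/(1-\bar\tau))$ under the uniform marginals. For almost every such $z$, it stays bounded along some indices $j\to\infty$ and levels $a\to\infty$. Lemma 1 gives (ii). □

**Lemma 4.** *One can choose $D$ and $R$, depending only on the kernels, and then $\delta_j\in(0,1/4]$, so that the following holds almost surely. For all large $j$, every minimizer of $CV$ at $n=n_j$ satisfies $\hat k\le ns_j$ and $\hat l\le2n\tau_j$.*

## 5. Conclusions and Perspectives

Under Assumptions 1–3, two quantities decide whether UNN consistency at almost every point is guaranteed: the mutual information and the width of the grid. The exactness concerns all laws with a given spectrum. An individual law with infinite information may still behave well. In contrast to [1], we obtain neither rates nor uniformity in $y$.

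We do not know whether Theorem 4 holds for rectangular grids with polynomial endpoints. It would also be useful to find the analogue of the width for vector responses with one number of neighbors per coordinate.

## 6. Proofs of the Intermediate Results

We use the relative Vapnik–Chervonenkis inequality [13, Theorem 5.1]. For a class of sets of VC dimension $V$, with probability at least $1-n^{-2}$, the empirical measure satisfies
$$|P_n(T)-P(T)|\le C_V\big(\sqrt{P(T)\log n/n}+\log n/n\big)$$
for all $T$ in the class. Write $p=k/n$ and $q=l/n$. By Assumption 3, on this event and uniformly over the class and the grid,
$$|P_n(T)-P(T)|\le o(1)\,(P(T)+pq).\tag{3}$$

**Lemma 5.** *There are $\delta_0,C>0$, depending only on $\gamma,K,H$, with the following property. Let $s_i=d(x,X_i)/r$ and $t_i=(y-Y_i)/\rho$, where $r,\rho>0$. Let $\delta\le\delta_0$ and $a,\beta\ge0$. Suppose that for all $s\in[0,2]$ and all intervals $J\subset[-2,2]$,*
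$$\Big|\frac{\#\{s_i\le s\}}k-s^\gamma\Big|\le\delta,\qquad\Big|\frac{\#\{|t_i|\le s\}}l-s\Big|\le\delta,$$
$$\Big|\frac n{kl}\#\{s_i\le s,\ t_i\in J\}-\frac{as^\gamma|J|}2\Big|\le\beta.$$
*Then $|2n\rho\,l^{-1}\tilde f_{k,l}(y|x)-a|\le C(\delta a+\beta)$. The first condition alone gives $h_k\le2r$, $|K^*|\le C$ and $|\tilde f_{k,l}|\le C/b_l$.*

**Proof.** For small $\delta_0$, the first two conditions put $\theta=h_k/r$ and $\theta'=b_l/\rho$, respectively, in $[1/2,2]$. A function of bounded variation is a signed mixture of indicators of intervals. So the counting bounds extend to such functions, and to products of two of them, at the cost of a constant.

In particular, $S_j=\theta^\gamma\sigma_j+O(\delta)$, where $\sigma_j=\int u^jK(u)\,d(u^\gamma)$. The strict Cauchy–Schwarz inequality gives $\sigma_0\sigma_2>\sigma_1^2$. Hence the supremum and the variation of $K^*$ are at most $C$, which proves the last assertion.

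Since $k^{-1}\sum_iK^*(s_i/\theta)=1$, we have $\int K^*(s/\theta)\,d(s^\gamma)=1+O(\delta)$. Also $\int H(t/\theta')dt=\theta'$. The third condition now gives
$$\frac n{kl}\sum_iK^*(s_i/\theta)H(t_i/\theta')=\frac{a\theta'}2(1+O(\delta))+O(\beta).$$
Multiply by $2/\theta'$. □

**Proof of Lemma 1.** Apply (3) to the points $(d(x,X_i),Y_i)$ and the class of planar rectangles. Take $r=r_p(x)$ and $\rho=r_q(y)$. By (2) and (3), the first two conditions of Lemma 5 hold with $\delta=o(1)$.

Let $T$ be the set counted in the third condition. Then $|P(T)-aQ(T)|\le pq\|c-a\|_{p,q,z}$. By (2) and the Lebesgue property of $y$, $Q(T)/(pq)=s^\gamma|J|/2+o(1)$ uniformly. So the third condition holds with $\beta=2\|c-a\|_{p,q,z}+o(1)(1+a)$. Finally, $l/(2n\rho)\to g(y)$. All the $o(1)$ terms are deterministic and uniform in $k$, $l$ and $a$. □

For the next lemma, let $F_L$ be the set of $x$ with $\zeta_x(1)\ge1/L$ and
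$$L^{-1}(r'/r)^{1/L}\le\zeta_x(r')/\zeta_x(r)\le L(r'/r)^L\qquad(0<r\le r'\le1).\tag{4}$$
By Potter's bounds [14, Theorem 1.5.6], these sets increase to a set of full measure. Define $G_L\subset\mathbb R$ likewise, and put $Z_L=F_L\times G_L$ and $A_p\phi(x)=p^{-1}\int_{U_p(x)}|\phi|\,d\mu$.

**Lemma 6.** *With $p,q$ restricted to values below a constant depending on $L$, the following hold for all $t,\delta>0$:*
$$\mu\{x\in F_L:\sup_pA_p\phi>t\}\le C_L\|\phi\|_1/t,\quad\text{and likewise for }\nu;\tag{5}$$
$$Q\{z\in Z_L:\sup_{\mathcal S}A_{p,q}\phi>t\}\le C_L\,w(\mathcal S)\|\phi\|_1/t;\tag{6}$$
$$Q\{z\in Z_L:\sup_{p,q}A_{p,q}\phi>t\}\le\frac{C_L}t\Big(\delta+\int|\phi|\log^+\frac{2|\phi|}\delta\,dQ\Big).\tag{7}$$

**Proof.** By (4), $r_p(x)\to0$ uniformly on $F_L$, and $\zeta_x(Tr_p(x))\le L(2T)^Lp$ whenever $T\ge1$ and $Tr_p(x)\le1$.

Suppose that $x,x'\in F_L$, that $p'\le p$, and that $U_p(x)$ meets $U_{p'}(x')$. Write $r=r_p(x)$ and $r'=r_{p'}(x')$. If $r'>r$, then $B(x,r')\subset B(x',5r')$, so
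$$L^{-1}(r'/r)^{1/L}p\le L10^Lp.$$
Thus in all cases $r'\le\kappa r$ for a constant $\kappa=\kappa_L\ge1$. Consequently $x'$ lies in $B(x,4\kappa r)$, a ball of mass at most $C_Lp$. The same holds for $\nu$.

Consider a finite chain of pairs $(p,q)$ in the coordinatewise order. Go through it from the largest pair to the smallest. At each step add as many windows $U_p(x)\times U_q(y)$ as possible, with $z\in Z_L$ and $A_{p,q}\phi(z)>t$, keeping all chosen windows disjoint. Each step ends, since each window has mass at least $pq$.

Every offending window meets a chosen window with parameters at least as large. Its center therefore lies in the enlargement of that chosen window, whose mass is at most
$$C_L^2pq\le C_L^2t^{-1}\int_{U_p(x)\times U_q(y)}|\phi|\,dQ.$$
Summing proves the weak inequality for finite chains.

Rounding $p$ and $q$ up to powers of two costs a factor of at most four. The rounded version of $\mathcal S$ has no antichain with more than $2w(\mathcal S)$ elements, as one sees by keeping every second element. By Dilworth's theorem, each of its finite subsets is a union of at most $2w(\mathcal S)$ chains. Monotone convergence gives (6). The same covering in one factor gives (5).

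For (7), let $\phi^*(x,\cdot)$ be the centered maximal function of $\phi(x,\cdot)$ for $\nu$. On $Z_L$,
$$A_{p,q}\phi(z)\le C_LA_p[\phi^*(\cdot,y)](x).$$
By (5), the left side of (7) is at most $C_L\|\phi^*\|_1/t$. For every measure on the line, the maximal operator has weak type $(1,1)$ with constant two. Hence
$$Q(\phi^*>u)\le\frac4u\int|\phi|1_{\{|\phi|>u/2\}}dQ.$$
Integrating over $u>\delta$ proves (7). □

**Proof of Lemma 2.** For bounded continuous $\psi$, on $Z_L$ and for small $p,q$,
$$\operatorname{osc}_{p,q}\phi\le A_{p,q}(\phi-\psi)+C_L|\phi-\psi|+\operatorname{osc}_{p,q}\psi.$$
The last term tends to zero pointwise as $\max(p,q)\to0$. Bounded continuous functions are dense in $L^1(Q)$. So (6) gives (b) and the second case of (a): let $n\to\infty$, then $\psi\to\phi$, then $L\to\infty$.

In the first case of (a), truncation and dominated convergence give, for each $\delta>0$, a bounded continuous $\psi$ with
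$$\int|\phi-\psi|\big(1+\log^+(2|\phi-\psi|/\delta)\big)dQ\le\delta.$$
Use (7) and let $\delta\to0$.

For (c), suppose by symmetry that $p=p(x)$. Let $\alpha=\|\phi-\psi\|_1$ and $\phi_x(v)=A_{p(x)}[(\phi-\psi)(\cdot,v)](x)$. Apply (5) to $\int|\phi-\psi|\,d\nu$. It shows that $\|\phi_x\|_{L^1(\nu)}\le\sqrt\alpha$ for $x\in F_L$ outside a set of mass $C_L\sqrt\alpha$. For these $x$, apply (5) on the line to $\phi_x$. We obtain
$$Q\{z\in Z_L:A_{p(x),q(z)}(\phi-\psi)(z)>t\}\le C_L(1+1/t)\sqrt\alpha,$$
and conclude as before. □

The same argument with (5) proves the Lebesgue density theorem for $\mu$ and $\nu$. The next lemma places independent digits at prescribed scales in any design satisfying Assumption 1.

**Lemma 7.** *Fix finite-valued measurable maps $\theta$ on $\mathcal F$ and $\theta'$ on $\mathbb R$, finite alphabets $\mathcal A_i,\mathcal B_i$ for $1\le i\le m$, a real function $\Psi(\theta,\xi,\theta',\eta)$, and $\varepsilon>0$. There is $R$ with the following property. Suppose that $p_j,q_j\le1/R$ for $0\le j\le m$, and that $p_j\ge Rp_{j-1}$ and $q_j\le q_{j-1}/R$ for $j\ge1$. Then there are uniformly distributed maps $\xi:\mathcal F\to\prod\mathcal A_i$ and $\eta:\mathbb R\to\prod\mathcal B_i$, independent of $\theta$ and $\theta'$ respectively, such that*
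$$Q\Big\{z:\max_j\|\Psi-\Psi_j(z)\|_{p_j,q_j,z}>\varepsilon\Big\}\le\varepsilon,$$
*where $\Psi_j=E_Q[\Psi\mid\theta,\theta',\eta_1,\dots,\eta_j,\xi_{j+1},\dots,\xi_m]$.*

**Proof.** It suffices to argue along an arbitrary sequence of such scales with $R\to\infty$. For each $i$, draw $N_i=\lceil(p_{i-1}p_i)^{-1/2}\rceil$ sites from $\mu$ and give them uniform labels in $\mathcal A_i$, all independently. Let $\xi_i(v)$ be the label of the site nearest to $v$, with ties broken by index.

Fix $j$. Fix a regular $x$ that is a density point of some $F_L$ and of $\{\theta=\theta(x)\}$. Write $p=p_j$ and $r=r_p(x)$.

*Case $i>j$.* Here $N_ip\to0$, so $r/r_{1/N_i}(x)\to0$ by (2). Also by (2), the distances from $x$ to the sites, divided by $r_{1/N_i}(x)$, converge to a Poisson process with continuous mean function $s^\gamma$. The two smallest distances therefore differ by more than $4r$ with probability tending to one. On that event $\xi_i$ is constant on $U_p(x)$.

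*Case $i\le j$.* Here $N_ip\to\infty$. Let $V,V'$ be independent with law $\mu(\cdot\mid U_p(x))$. They belong to $F_L$ with probability tending to one. For $v\in F_L\cap U_p(x)$ we have $\zeta_v(3r)\ge p$. By (4), $\zeta_v(\delta r)\ge L^{-1}(\delta/3)^Lp$ for fixed $\delta\in(0,1)$. So both points have a site within $\delta r$, with probability tending to one.

They can then share their nearest site only if $|d(x,V)-d(x,V')|\le2\delta r$. By (2), $d(x,V)/r$ has a continuous limit law. Letting $\delta\to0$ shows that the probability of sharing tends to zero.

Given the sites, the words $(\xi_1,\dots,\xi_j)$ at two points are uniform, and they are independent unless a nearest site is shared. Put $M=\prod_{i\le j}|\mathcal A_i|$. For a deterministic $T\subset U_p(x)$, the part of $T$ carrying a given word thus has mass with mean $\mu(T)/M$ and variance $o(p^2)$. Chebyshev's inequality at finitely many radii, monotonicity and (2) give uniformity over the balls $T=B(x,r')$, $r'\le2r$.

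Combining the two cases, for each value $\vartheta$ and each word $a$,
$$\sup_T\frac1p\Big|\mu(T\cap\{\theta=\vartheta,\xi=a\})-\frac{\mu(T)}M1\{\theta(x)=\vartheta,\ \xi_i(x)=a_i\ \forall i>j\}\Big|\to0\tag{8}$$
in probability.

Two independent points with law $\mu$ are almost surely distinct, and their distances to their nearest sites tend to zero. The same variance bound therefore gives $\mu(\theta=\vartheta,\xi=a)\to\mu(\theta=\vartheta)/\prod_i|\mathcal A_i|$ in probability. By Fubini's theorem, we can fix realizations for which this convergence holds and (8) holds in $\mu$-measure.

Since $\mu$ has no atoms, changing $\xi$ on a set $N$ with $\mu(N)\to0$ makes it exactly uniform and independent of $\theta$. For $x\notin N$, this changes (8) by at most $A_p1_N(x)$, which tends to zero in measure by (5).

Construct $\eta$ in the same way, with the order of the scales reversed. On the line, (8) holds over all subintervals of $U_q(y)$, since they are differences of members of one nested family. Multiply the two versions of (8), and sum over the finitely many arguments of $\Psi$. □

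**Proof of Lemma 3.** *Step 1: a finite model.* Let $m\ge1$, and let $\Gamma\subset\mathbb Z/N\mathbb Z$ have $\alpha N$ elements. Give $x$ and $y$ the independent uniform strings
$$(u,\omega_1,\dots,\omega_m,\sigma)\qquad\text{and}\qquad(\sigma',\omega'_1,\dots,\omega'_m,u'),$$
where $\sigma,\sigma'\in\mathbb Z/N\mathbb Z$ and the other digits are bits. For a map $\chi:\{0,1\}^m\to\mathbb Z/N\mathbb Z$, let
$$E=\{\omega=\omega',\ \sigma+\sigma'+\chi(\omega)\in\Gamma\}.$$
Given either string, $E$ has probability $\alpha2^{-m}$.

For $0\le t\le m$, condition instead on the first $t+1$ digits of $y$ and on the digits of $x$ in the remaining positions. The probability of $E$ becomes
$$2^{-m}1\{\sigma+\sigma'+\chi(\omega'_1,\dots,\omega'_t,\omega_{t+1},\dots,\omega_m)\in\Gamma\}.\tag{9}$$
Say that there is a *hit* if (9) is nonzero for some $t$. The number of distinct mixed words in (9) is $1+\#\{t:\omega_t\ne\omega'_t\}$. For a uniformly random $\chi$, the probability of no hit is therefore at most $(1-\alpha/2)^m$. Fix a $\chi$ for which it is at most $e^{-\alpha m/2}$.

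*Step 2: the parameters.* For $i\ge4$, put
$$\lambda_i=\Lambda([i,i+1)),\qquad\pi_i^*=\lambda_i\Big/\Big(1-\sum_{j>i}\lambda_j\Big).$$
Then $\lambda_i\le\pi_i^*\le\frac43\lambda_i\le\frac13$, and telescoping gives $\pi_i^*\prod_{j>i}(1-\pi_j^*)=\lambda_i$. Choose rational $\pi_i=(1-\epsilon_i)\pi_i^*$ with $8^{-i}\le\epsilon_i\le2\cdot8^{-i}$. Since $1\le(1-\pi_j)/(1-\pi_j^*)\le1+\epsilon_j$ and $\sum_{j>i}\epsilon_j\le\epsilon_i$,
$$(1-2\cdot8^{-i})\lambda_i\le\lambda_i':=\pi_i\prod_{j>i}(1-\pi_j)\le\lambda_i.\tag{10}$$
Moreover $\pi_i\le2/i$, $\sum i\pi_i<\infty$ and $\sum\pi_i\,i\log i=\infty$. Set
$$T_i=\min\Big\{\sqrt i,\ 2+\sum_{j\le i}\pi_j\,j\log j\Big\},\qquad m_i=\lfloor\log_2(i/T_i)\rfloor,\qquad\alpha_i=2^{m_i}\pi_i\le1.$$
Then $T_i\to\infty$, and $\sum\pi_i\,i\log i/T_i=\infty$ by the Abel–Dini theorem. As $2^{m_i}\ge i/(2T_i)$ and $m_i\ge\frac14\log_2i$, we obtain
$$\sum_i\alpha_im_i=\infty,\qquad i2^{-m_i}\ge T_i\to\infty.\tag{11}$$

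*Step 3: the joint law.* Take independent models from Step 1, with parameters $(m_i,\alpha_i)$ and events $E_i$. Put
$$c_0=\sup_i\,i1_{E_i},\qquad W=\sum_{i\ge4}2^{3-i}\,[(u_i+u_i')\bmod2].$$
Condition on all digits of $x$, or on all digits of $y$. In either case the $E_i$ are independent with probabilities $\pi_i$, and $W$ is uniform on $[0,1]$ and independent of them. In particular, $c_0=i$ has conditional probability $\lambda_i'$.

When $\lambda_i>0$, let $\Lambda_i=\Lambda(\cdot\mid[i,i+1))$. Let $\Lambda_0$ be the normalization of $\Lambda-\sum_i\lambda_i'\Lambda_i$, which is a nonzero positive measure by (10). Define $c$ as the $W$-quantile of $\Lambda_{c_0}$.

Then $c$ has conditional law $\Lambda$ given either set of digits, so both of its marginal means equal one. By (10), $\Lambda_0$ has an exponential tail, while $|c-c_0|\le1$ on $\{c_0>0\}$. Hence $c-c_0$ is square integrable.

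*Step 4: placing the digits.* Put $J_0=3$. Given $J_{s-1}$, use (11) to choose $J_s'$ such that, with probability at least $1-2^{-s}$, some model with index in $(J_{s-1},J_s']$ has a hit. Let $M_s$ be the sum of $m_i+2$ over these indices. Choose $J_s\ge J_s'$ with
$$M_s\sum_{i>J_s}i\pi_i\le2^{-s},\tag{12}$$
and put $\Psi^s=\max_{i\le J_s}i1_{E_i}$.

Concatenate, in order, the strings with indices in $(J_{s-1},J_s]$. Apply Lemma 7 to these strings, with $\Psi=\Psi^s$, $\varepsilon=2^{-s}$, and $\theta,\theta'$ equal to the digits already placed. Because the widths are unbounded, the required scales $(p_j^s,q_j^s)$ can be found in some $\mathcal S_{n_s}$ with $n_s>n_{s-1}$. By induction, all digits become independent uniform functions on $(\mathcal F,\mu)$ and $(\mathbb R,\nu)$. Thus $c$ has the required law and marginals.

*Step 5: divergence.* We have $0\le c_0-\Psi^s\le\sum_{i>J_s}i1_{E_i}$. By (6), (12) and the Borel–Cantelli lemma, the following hold for almost every $z$ and all large $s$:

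- some model $i\in(J_{s-1},J_s']$ has a hit;
- $\max_j\|\Psi^s-\Psi_j^s(z)\|_{p_j^s,q_j^s,z}\le1$;
- $\max_{1\le j\le M_s}A_{p_j^s,q_j^s}(c_0-\Psi^s)(z)\le1$.

Let $j\le M_s$ be the position of that hit in the concatenated strings. Put $(p_s,q_s)=(p_j^s,q_j^s)$ and $a_s=\Psi_j^s(z)$. The models are independent and $\Psi^s\ge i1_{E_i}$, so (9) and (11) give $a_s\ge T_i\to\infty$. Finally,
$$\|c-a_s\|_{p_s,q_s,z}\le2+A_{p_s,q_s}(c-c_0)(z).$$
The last term is bounded in $s$ for almost every $z$, by Lemma 2(a) applied to $c-c_0$. □

**Proof of Lemma 4.** Fix a large $j$, and drop it from $n_j,s_j,\tau_j,\delta_j,\Delta_j$. Constants $C$ depend only on the kernels. The pair
$$k^*=\lceil ns/R\rceil,\qquad l^*=\lceil n\tau/R\rceil$$
belongs to $\mathcal M_n$. Put $p^*=k^*/n$ and $q^*=l^*/n$.

Call $(x,y)\in\mathcal F\times\Delta$ *interior* if $B(x,p^*)\times[y-q^*/g_j,\,y+q^*/g_j]$ lies in the product of one arc and one subinterval. The other points of $\mathcal F\times\Delta$ have probability at most $CD\tau/R$. The event that $X$ is within $p^*$ of an endpoint of an arc has probability at most $CD/R$.

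We work on the event where:

- (3) holds for these two sets and for all products of an arc of the circle with an interval;
- the responses are distinct, and none falls in $\Delta_i$ for $i>j$;
- responses outside $\Delta$ are at least $\beta_j$ apart.

We have $n_j\sum_{i>j}\tau_i=O(32^j/n_j)$. So we can choose $\beta_j\in(0,1)$, independently of $\delta_i$ for $i\ge j$, to make the failure probabilities summable. On this event $\Delta$ contains $(1+o(1))n\tau$ responses. Deleting one observation does not affect (3), so the bounds below hold for all the leave-one-out estimators.

*Away from the peak.* Let $\Delta^+$ be the $1/2$-neighborhood of $\Delta$. Lemma 5, with $\gamma=1$ and $r=p/2$, gives $|\tilde f|\le C/b_l$ everywhere. For $y\notin\Delta^+$,
$$b_l\ge\max\{\beta_j/2,\ \operatorname{dist}(y,[0,3j+1])\}.$$
Hence the parts of $CV$ with $y\notin\Delta^+$ or $Y_i\notin\Delta$ total at most $Cj/\beta_j^2$ in absolute value. Choose $\delta$ so small that this is at most $\tau g_j$ and that $g_j\ge1$.

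*Near the peak.* Let $y\in\Delta^+$. If $b_l\ge1$, then $|\tilde f|\le Cg_j$. This is always the case when $l>2n\tau$.

If $b_l<1$, the interval $J=[y-b_l,y+b_l]$ meets the support of $\nu$ only in $\Delta$. By (3), $q/2\le\nu(J)\le2q$, and so $q/b_l\le4g_j$. By Lemma 5 and (3),
$$|\tilde f|\le\frac C{pb_l}\big(P(B(x,p)\times J)+pq\big)\le\frac{CDq}{b_l}\le CDg_j.\tag{13}$$
If $p\ge s$, periodicity gives $P(B(x,p)\times J)\le3p\,\nu(J)$, so (13) holds without the factor $D$. Dropping the nonnegative integral over $\Delta^+$, we conclude that
$$CV(k,l)\ge-C_1\tau g_j\qquad\text{whenever }k>ns\text{ or }l>2n\tau,\tag{14}$$
where $C_1$ depends only on the kernels.

*The pair $(k^*,l^*)$.* Since $R\ge4$, we have $b_{l^*}<1$ on $\Delta^+$, so (13) applies there. At interior points, Lemma 5 with $\rho=q^*/(2g_j)$ and $a=c(x,y)$ gives $\tilde f=f+o(1)g_j$ uniformly. For every $x$, $\int_\Delta f(y|x)^2dy=D\tau g_j$. Also $f(Y_i|X_i)=Dg_j$ whenever $Y_i\in\Delta$.

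Using (13) at the other points, we get
$$\frac1n\sum_i\int_\Delta\tilde f^{(-i)}(y|X_i)^2dy\le\Big(D+\frac{CD^3}R+o(1)\Big)\tau g_j,$$
$$\frac2n\sum_{Y_i\in\Delta}\tilde f^{(-i)}(Y_i|X_i)\ge\Big(2D-\frac{CD^2}R-o(1)\Big)\tau g_j.$$
On $\Delta^+\setminus\Delta$ we have $b_{l^*}\ge\max\{\operatorname{dist}(y,\Delta),\,q^*/(4g_j)\}$. By (13), the integral of $\tilde f^2$ over this set is at most $CD^2q^*g_j\le CD^2\tau g_j/R$. Altogether,
$$CV(k^*,l^*)\le\big(-D+1+CD^3/R+o(1)\big)\tau g_j.$$
Choose $D>C_1+3$, and then $R\ge\max(4,CD^3)$. For large $j$ this value is below the bound in (14), so no pair covered by (14) is a minimizer. □
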